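# Minimal Internal Representations for Transfer Learning in LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many features of the last $r$ inputs and outputs are needed to generate the optimal Linear Quadratic Gaussian (LQG) inputs of a fixed system, when the features may not depend on the cost. The system has $n$ states, $m$ inputs and $l$ outputs, with no redundant input or output. Its Kalman filter has distinct nonzero poles and is controllable from the measurements. Let $\nu=\lceil n/m\rceil$. No window shorter than $\nu$ suffices. The least number of linear features that work for almost every cost is $n+\min\{l\nu,\ m+l\lceil (n-r)/(m-1)\rceil\}$ for $\nu\le r<n$, and $n+\min\{l\nu,m\}$ for $r\ge n$. There is one exception: for certain windows $r<n$ of filters without a real pole, we determine this number only to within $l$. The lower bound holds for every set of costs of positive measure. For these systems, this answers the minimality question of Guo, Al Makdah, Krishnan and Pasqualetti: their $(n+m)$-dimensional representation is minimal if and only if $m\le l\nu$.

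## I. Introduction

Transfer learning splits a policy into a part that all tasks share and a part that is fitted anew for each task. The dimension of the shared representation sets the number of parameters left to fit. In a dynamical setting the representation has a second cost, the length of the past that it reads.

For LQG tasks that differ only in their weight matrices, the Kalman estimate is a shared representation of dimension $n$, but it reads the entire past. Guo et al. [1] found an exact representation that reads $n$ past samples and has dimension $n+m$. They suggested that this dimension is minimal and left the proof open. We ask a broader question: *what is the least dimension for each window length?* The answer is a staircase. Between the shortest possible window and the window $n$, the steps of the staircase trade $m-1$ samples of memory for $l$ features.

**Related work.** Static finite-window forms of the LQG controller were derived in [2], and the cost-independent factorization is due to [1]. Multi-task imitation with a shared linear representation is analyzed in [3], where the dimension of the representation is part of the model. The work [4] learns one history-based controller for several LQG tasks, and [5] learns approximate state representations from truncated histories.

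For a single system, [6] builds a reduced state from past inputs and $n$ selected past outputs. The work [7] finds the number of independent signals in a given continuous-time filter bank, [8] finds the shortest identification experiment, and [9] studies the stability of the extra modes of input-output models. To our knowledge, no earlier work gives a lower bound over all cost-independent representations, or the dependence of their dimension on the window.

**Contribution of the paper.** All results hold under Assumption 2.1.

First, we construct a representation for each real factor of the characteristic polynomial of the filter. Each one yields an exact and internally stabilizing controller for almost every cost. The two extreme members of this family are the representation of [1] and the sample selection of [6], applied to the controller.

Second, we prove a matching lower bound, which is our main technical result. The two bounds give the least dimension for every window, apart from the parity exception in Theorem 3.3.

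Third, we find the shortest target trajectory that can be achieved by linear regression on a shared representation. For this method, transfer brings no saving when $m>l$.

## II. Problem formulation and preliminary results

We study the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. The noises are white, Gaussian, and independent of each other and of the initial condition. Their covariances are $W\succeq0$ and $V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(A,C)$ is observable.

A *task* is a pair $(Q,R)$ of positive definite matrices. Its cost is the long-run average of $\mathbb E[x^\mathsf TQx+u^\mathsf TRu]$. The terms "almost every" and "null" refer to Lebesgue measure on these pairs. The expert for a task runs the optimal controller

$$\hat x(t)=E\hat x(t-1)+Fu(t-1)+Gy(t),\qquad u(t)=K\hat x(t).\tag{2}$$

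Here $G$ is the steady-state Kalman gain, $E=(I-GC)A$ is Schur stable, $F=(I-GC)B$, and $K$ is the LQR gain. Only $K$ depends on the task. We write $E_K=E+FK$.

**Assumption 2.1** ***(Nondegenerate filter).*** The matrices $B$ and $G$ have full column rank, the eigenvalues of $E$ are distinct and nonzero, and $(E,G)$ is controllable. □

The rank conditions exclude redundant inputs and outputs, and they imply $m,l\le n$. The controllability condition is also imposed in [1].

A *representation* with window $r\ge1$ and dimension $d$ is a real matrix $L$ with $d$ rows, which defines the features

$$z(t)=L\,\mathrm{col}\big(u(t-r),\dots,u(t-1),\,y(t-r+1),\dots,y(t)\big).$$

It *serves* a task if there is a control matrix $\Theta$ such that the expert satisfies $u(t)=\Theta z(t)$ almost surely for all $t\ge n+r$. The matrix $L$ may depend on the system in any way, and $\Theta$ may also depend on the task. Our objective is to compute

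$$d^*(r)=\text{the least dimension of a representation with window } r \text{ that serves almost every task.}$$

Two preliminary results are needed, and both are proved in the Appendix. The first shows that LQR gains obey no algebraic constraint.

**Lemma 2.2** ***(Generic gains).*** The matrix $E_K$ is invertible for every task. If $p$ is a nonzero polynomial in the entries of an $m\times n$ matrix, then $p(K)\neq0$ for almost every task.

In particular, $(E_K,G)$ is controllable for almost every task, because it is controllable at $K=0$.

Let $q$ be the delay operator, $qu(t)=u(t-1)$. Let $\mathcal P_s$ be the space of complex polynomials in $q$ of degree at most $s$, with $\mathcal P_{-1}=\{0\}$. Elements of $\mathcal P_s^m$ are rows. A row $\omega\in\mathcal P_r^m\times\mathcal P_{r-1}^l$ defines the scalar signal $\omega(q)\,\mathrm{col}(u(t),y(t))$.

**Lemma 2.3** ***(Relations satisfied by an expert).*** Let $(E_K,G)$ be controllable and $t\ge n+r$. Then

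$$\xi(t)=\mathrm{col}\big(\hat x(t-r),y(t-r+1),\dots,y(t)\big)$$

has an everywhere positive density. Further, the signal defined by $\omega$ vanishes almost surely if and only if there are $a\in\mathcal P_r^m$ and $b\in\mathcal P_{r-1}^n$ such that

$$aK=b(I-qE),\qquad \omega=(a-qbF,\,-bG).\tag{3}$$

## III. Partial separation principle and minimal internal representations

For $0\le k\le n$, define

$$\nu_k=\Big\lceil\frac{n-k}{m}\Big\rceil,\qquad r_k=k+\nu_k,\qquad d_k=\begin{cases}n+l\nu_0,&k=0,\\ n+m+l\nu_k,&k\ge1,\end{cases}$$

and let $\nu=\nu_0$ and $\chi(q)=\det(I-qE)$. We will show that the pairs $(r_k,d_k)$ govern all representations.

The initial state of the filter can be removed from a finite window in two ways. One is to cancel its modes with a scalar polynomial, as in [1]. This does not depend on the task, but it uses one sample per mode. The other is to infer the state from the past inputs of the expert. This removes $m$ modes per sample, but the inference depends on the task, so the outputs involved must be kept as separate features. The next result cancels $k$ modes and infers the others.

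Let $\mu$ be a real divisor of $\chi$ of degree $k$, with $\mu(0)=1$. Choose real coordinates in which $E=\mathrm{diag}(E_1,E_2)$ and $\det(I-qE_1)=\mu$, and partition $\hat x,F,G,K$ accordingly. Put $\bar u=\mu(q)u$ and $\bar y=\mu(q)y$.

**Theorem 3.1** ***(Partial separation principle).*** Under Assumption 2.1, let $z(t)$ consist of

$$\begin{aligned}
&u(t)-\bar u(t)\quad(\text{omitted if }k=0),\\
&\bar x_1(t)=\mathrm{adj}(I-qE_1)\big(F_1u(t-1)+G_1y(t)\big),\\
&\bar Y(t)=\mathrm{col}\big(\bar y(t),\dots,\bar y(t-\nu_k+1)\big),\\
&\bar U(t)=\text{the first } n-k \text{ entries of }\mathrm{col}\big(\bar u(t-1),\dots,\bar u(t-\nu_k)\big).
\end{aligned}$$

This representation has window $r_k$ and dimension $d_k$, and it serves almost every task. For almost every task, $\Theta$ can be chosen so that the feedback $u=\Theta z$ also internally stabilizes (1), with $u-K\hat x$ decaying exponentially from every initial window.

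The proof is in the Appendix. For $k=n$, these are the features of [1], up to their order. For $k=0$, they are raw samples and require no knowledge of the system beyond its dimensions. The next theorem shows that no other choice of features improves on the pairs $(r_k,d_k)$.

**Theorem 3.2** ***(Lower bound).*** Under Assumption 2.1, suppose that a representation with window $r$ and dimension $d$ serves a set of tasks that is not null. Then there is $k\in\{0,\dots,n\}$ such that $r\ge r_k$ and $d\ge d_k$.

Thus, restricting the costs to an arbitrarily small open set saves no features. The proof is in the Appendix. It first deforms the features until each one involves a single input or output channel. It then shows that every group of $m$ channels must carry enough features to account for all the modes that are not cancelled.

**Theorem 3.3** ***(Least dimension for each window).*** Let Assumption 2.1 hold. If $r<\nu$, every representation serves only a null set of tasks. If $r\ge\nu$, then

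$$d^*(r)=n+\min\{\,l\nu,\ m+l\sigma\,\},\qquad \sigma=\begin{cases}\big\lceil \frac{n-r}{m-1}\big\rceil,&r<n,\\[2pt] 0,&r\ge n,\end{cases}\tag{4}$$

except possibly when $r<n$, the matrix $E$ has no real eigenvalue, and both $m$ and $(n-r)/(m-1)$ are odd integers. In that case, $d^*(r)$ is at least the value in (4) and exceeds it by at most $l$.

*Proof:* Note that $\nu\le r<n$ forces $m\ge2$. Since $r_k\ge\nu$ for all $k$, the first claim follows from Theorem 3.2. If $k\ge1$ and $r_k\le r$, then $m\nu_k\ge n-k\ge n-r+\nu_k$, so $\nu_k\ge\sigma$. Hence Theorem 3.2 gives the lower bound in (4).

For the upper bound, $\mu=1$ gives dimension $n+l\nu$, and $\mu=\chi$ gives dimension $n+m$ when $r\ge n$. It remains to treat $r<n$ and $\sigma<\nu$. Then

$$1\le n-m\sigma\le r-\sigma,$$

and every integer $k$ in $[n-m\sigma,\ r-\sigma]$ satisfies $\nu_k\le\sigma$ and $r_k\le r$.

The polynomial $\chi$ has real divisors of every even degree up to $n$, and of every degree up to $n$ if it has a real root. So Theorem 3.1 applies, unless $\chi$ has no real root and the interval consists of one odd integer. In that case $n$ is even, $n-r=(m-1)\sigma$, and $m\sigma$ is odd, which is the stated exception. The even degree $k=n-m\sigma-1$ then gives $\nu_k=\sigma+1$ and $r_k=r$, at a cost of at most $l$ more features. ∎

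The exception does not affect windows $r\ge n$. The least dimension over all windows is therefore

$$n+\min\{m,\ l\lceil n/m\rceil\}.$$

Consequently, the representation of [1] is minimal if and only if $m\le l\lceil n/m\rceil$. This includes all single-input systems. Moreover, no finite window attains the dimension $n$ of the Kalman estimate.

We now turn to the amount of target data. As in [1], suppose that $\Theta$ is found by solving the linear equations $u(t)=\Theta z(t)$ at $p$ consecutive times $t\ge n+r$. In the convention of [1], this uses a trajectory of length $\bar T=r+p-1$. We say that the regression *succeeds* if the equations are solvable and every solution is a valid control matrix for the task.

**Theorem 3.4** ***(Shortest target trajectory for linear regression).*** Under Assumption 2.1, the least $\bar T$ for which the regression on some representation succeeds almost surely, for almost every task, is

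$$\bar T=\min\{\,2n+m,\ n+(l+1)\nu\,\}-1.$$

*Proof:* Fix a served task with $(E_K,G)$ controllable. Write $z(t)=Z\xi(t)$, and let $d'$ be the rank of $Z$. By Lemma 2.3, the regression succeeds if and only if the $p$ regressors span the range of $Z$. This requires $p\ge d'$.

Conversely, $\xi$ is the state of a controllable system driven by $y$. Choose a state feedback that gives this system distinct real eigenvalues, and choose $d'$ eigenvectors with independent images under $Z$. By the Vandermonde determinant, the trajectory that starts at their sum has $d'$ independent consecutive regressors. Thus some minor of the regressor matrix is a nonzero polynomial in $\xi(t)$ and the subsequent outputs. These variables have a joint density, so $p=d'$ suffices almost surely. Theorem 3.1 with $k=n$ and $k=0$ now gives the upper bound.

For the lower bound, some $d'$ rows of $L$ already serve the task. Apply Theorem 3.2 to each of the finitely many subsets of rows. For almost every task, it gives $\bar T+1\ge r_k+d_k$ for some $k$. For $k=0$, this sum is $n+(l+1)\nu$. For $k\ge1$, the inequality $k\ge n-m\nu_k$ gives

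$$r_k+d_k\ge 2n+m+(l+1-m)\nu_k.$$

If $m\le l+1$, this is at least $2n+m$. Otherwise it exceeds $n+(l+1)\nu$, because $\nu_k\le\nu$ and $m\nu<n+m$. ∎

The second term is attained with raw samples, and hence without source tasks. It is the analogue, for the controller, of the experiment length in [8]. Transfer therefore shortens the regression exactly when $n+m<(l+1)\nu$, which never happens if $m>l$. This conclusion concerns regression for an unconstrained $\Theta$. It is not a bound on all estimators.

**Remark 1** ***(Nonlinear representations).*** Theorem 3.2 also holds if $L$ and $\Theta$ are replaced by continuously differentiable maps $\phi$ and $\theta$. Indeed, by Lemma 2.3 and continuity, the identity $u=\theta(\phi(\text{window}))$ holds for every value of $\xi$. Differentiating at $\xi=0$ shows that the Jacobian of $\phi$ at the origin is a linear representation. It has the same window and dimension, and it serves the same tasks up to a null set. □

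## IV. Illustrative example

Let Assumption 2.1 hold with $n=9$, $m=3$ and $l=4$. Since $n$ is odd, $E$ has a real eigenvalue and (4) is exact for every window.

| Window $r$ | $1,2$ | $3,4$ | $5,6$ | $7,8$ | $\ge9$ |
|---|---|---|---|---|---|
| Least dimension $d^*(r)$ | none | 21 | 20 | 16 | 12 |
| Cancelled modes $k$ | – | 0 | 3 | 6 | 9 |

Here the representation of [1] is minimal, and it needs its full window. For windows $5$ to $8$, the minimum is attained by partial cancellation.

Next, let $m=n\ge2$ and $l=1$. Then $K$ is invertible for every task, and (2) gives

$$u(t)=KE_KK^{-1}u(t-1)+KGy(t).$$

So $n+1$ features suffice, whereas the representation of [1] has $2n$.

Finally, take $n=4$, $m=2$ and $l=1$, the dimensions of the two-input reactor in [1]. Then $d^*(r)=6$ for all $r\ge2$. This value is attained by the raw samples $u(t-1),u(t-2),y(t),y(t-1)$. Regression on them needs $\bar T=7$, compared with $2n+m-1=9$.

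## V. Conclusion

For systems with a nondegenerate Kalman filter, we have determined how the dimension of a cost-independent LQG representation depends on its window, up to one parity exception. The optimal representations cancel some filter modes and leave the rest to be inferred from the expert's inputs. The remaining questions are the gap of at most $l$ in the exceptional case, filters with repeated or zero poles, and the statistical cost of learning the intermediate representations from source tasks.

## Appendix

### A. Proof of Lemma 2.2

Let $P\succ0$ solve the control Riccati equation, and put $A_K=A+BK$. The map $(Q,R)\mapsto(P,R)$ is an analytic diffeomorphism onto an open set, and

$$RK+B^\mathsf TPA_K=0.\tag{5}$$

Hence $(I+BR^{-1}B^\mathsf TP)A_K=A$. Since $E$ is invertible, so are $A$ and $I-GC$. Therefore $A_K$ and $E_K=(I-GC)A_K$ are invertible.

Differentiating (5) gives

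$$(R+B^\mathsf TPB)\dot K=\big(\dot RR^{-1}B^\mathsf TP-B^\mathsf T\dot P\big)A_K.$$

As $\dot P$ ranges over the symmetric matrices, $B^\mathsf T\dot P$ ranges over all $X$ such that $XB$ is symmetric. So the derivative is onto if $\dot RS-S^\mathsf T\dot R$ ranges over all skew-symmetric matrices, where $S=R^{-1}B^\mathsf TPB$.

The eigenvalues $s_i$ of $S$ are real, and a small change of $R$ with $P$ fixed makes them distinct. In an eigenbasis of $S$, the above map multiplies the $(i,j)$ entry of $\dot R$ by $s_j-s_i$, so it is onto. The set of gains thus has an interior point. It follows that $p(K)$ is a nonzero analytic function on the connected set of tasks, and its zero set is null. ∎

### B. Proof of Lemma 2.3

Since $V\succ0$, the outputs $y(1),\dots,y(t)$ have a positive conditional density given $\hat x(0)$. By controllability, $\xi(t)$ is a surjective affine function of these outputs. This proves the first claim.

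Hence the signal defined by $\omega$ vanishes almost surely if and only if it vanishes on all solutions of (2) over the window. Equivalently, it is a linear combination of the defining equations, that is, it equals

$$a(q)(u-K\hat x)+b(q)\big((I-qE)\hat x-qFu-Gy\big)$$

for some $a\in\mathcal P_r^m$ and $b\in\mathcal P_{r-1}^n$. Comparing the coefficients of $\hat x$, $u$ and $y$ gives (3). ∎

### C. Proof of Theorem 3.1

The window and the dimension follow by inspection. Let $(u,y,\hat x)$ satisfy the filter equation in (2), with $u$ arbitrary. Put

$$\varepsilon=u-K\hat x,\qquad \bar x=\mu(q)\hat x,\qquad \bar\varepsilon=\mu(q)\varepsilon.$$

The first block of $\bar x$ is the feature $\bar x_1$. If $k=n$, then $u-\big((u-\bar u)+K\bar x_1\big)=\bar\varepsilon$, which is (6) below with $\Psi=I$. Assume now that $k<n$.

Running the filter backwards gives

$$\bar u(t-i)=KE_K^{-i}\bar x(t)+\bar\varepsilon(t-i)-\sum_{s=1}^{i}KE_K^{s-i-1}\big(F\bar\varepsilon(t-s)+G\bar y(t-s+1)\big).$$

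Stacking the entries that form $\bar U$, we obtain

$$\bar U(t)=O_1\bar x_1(t)+O_2\bar x_2(t)+\Gamma\bar Y(t)+\sum_{s=1}^{\nu_k}\Delta_s\bar\varepsilon(t-s).$$

Here $[O_1\ O_2]$ consists of the first $n-k$ rows of $\mathrm{col}(KE_K^{-1},\dots,KE_K^{-\nu_k})$. Only the last $\rho=n-k-m(\nu_k-1)$ rows of $\Delta_{\nu_k}$ can be nonzero.

We claim that the rational function $\det O_2$ of $K$ is not identically zero. Replace $K$ by $\tau K$ and let $\tau\to0$. Then $O_2/\tau$ tends to the first $n-k$ rows of $\mathrm{col}(K_2E_2^{-1},\dots,K_2E_2^{-\nu_k})$. In this matrix, row $c$ of $K_2$ appears with the powers $-1,\dots,-s_c$, where $\sum_cs_c=n-k$.

Choose a row $h$ with $(E_2,h)$ observable, and let row $c$ of $K_2$ be $hE_2^{-(s_1+\dots+s_{c-1})}$. The limit then has the independent rows $hE_2^{-1},\dots,hE_2^{-(n-k)}$, which proves the claim. By Lemma 2.2, $O_2$ is invertible for almost every task.

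For such a task, define

$$\Theta z=(u-\bar u)+K_1\bar x_1+K_2O_2^{-1}\big(\bar U-O_1\bar x_1-\Gamma\bar Y\big).$$

Then

$$u-\Theta z=\Psi(q)\mu(q)\varepsilon,\qquad \Psi(q)=I-K_2O_2^{-1}\sum_{s=1}^{\nu_k}\Delta_sq^s.\tag{6}$$

The expert has $\varepsilon=0$, so the task is served.

It remains to prove stability. The coefficient of $q^{\nu_k}$ in $\Psi$ has rank at most $\rho$. Thus $\deg\det\Psi\le m(\nu_k-1)+\rho=n-k$.

Let $\lambda$ be an eigenvalue of $E_2$, and let $x_\lambda$ be a corresponding eigenvector of $E$. Substituting $u=y=0$ and $\hat x(t)=\lambda^tx_\lambda$ in (6) gives

$$\mu(1/\lambda)\Psi(1/\lambda)Kx_\lambda=0.$$

Here $\mu(1/\lambda)\ne0$, and $Kx_\lambda\ne0$ for almost every task. So $\det\Psi$ vanishes at all $n-k$ roots of $\chi/\mu$. Since $\Psi(0)=I$, we conclude that $\det\Psi=\chi/\mu$.

Under the feedback $u=\Theta z$, equation (6) becomes $\mu\Psi\varepsilon=0$. For all $k$, this recursion has determinant $\mu^{m-1}\chi$, whose roots lie outside the closed unit disk. Hence $\varepsilon$ decays exponentially from every initial window. The closed loop is the stable LQG loop driven by $\varepsilon$, so it is internally stable. ∎

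### D. Proof of Theorem 3.2

We begin with a counting lemma. Its second part uses the standard construction of a reduced polynomial basis from interpolation conditions; see, e.g., [10].

**Lemma A.1** ***(Generic interpolation conditions).*** Let $\mathcal T$ be a finite-dimensional space of complex polynomial rows with $m$ entries.

(i) Fix $\zeta_1,\dots,\zeta_p\in\mathbb C$. For almost all columns $h_1,\dots,h_p\in\mathbb C^m$, the space $\{a\in\mathcal T: a(\zeta_s)h_s=0\text{ for all }s\}$ has dimension $\dim\mathcal T-p$, unless there is an $s$ such that all its elements vanish at $\zeta_s$.

(ii) Fix integers $\delta_1,\dots,\delta_m\ge0$ with sum $D$. Among the $m\times m$ polynomial matrices $M$ whose column $c$ has degree at most $\delta_c$, those satisfying

$$\det M\ne0,\qquad \dim\{a\in\mathbb C[q]^m: aM\in\mathcal T\}\le\max\{0,\dim\mathcal T-D\}$$

form a nonempty Zariski open set. This set is invariant under left multiplication by constant invertible matrices.

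*Proof:* (i) Impose the conditions in order. Suppose that the space left after $s-1$ conditions has an element that does not vanish at $\zeta_s$. Then the next condition lowers the dimension by one, unless $h_s$ lies in a proper subspace determined by $h_1,\dots,h_{s-1}$. Fubini's theorem gives the claim.

(ii) Invariance is clear. If $\det M\neq0$ and $aM\in\mathcal T$, Cramer's rule bounds $\deg a$ by $D$ plus the largest degree in $\mathcal T$. The dimension in question is therefore the nullity of a matrix that is linear in $M$. This proves openness.

To find one such $M$, let $\mathcal T_0=\mathcal P_{\delta_1-1}\times\dots\times\mathcal P_{\delta_m-1}$, which has dimension $D$. For generic $(\zeta,h)$, the condition $\omega(\zeta)h=0$ lowers the dimension of a given nonzero space of rows $\omega$ by one. We can thus choose $D$ such conditions that reduce $\mathcal T_0$ to zero and $\mathcal T$ to dimension $\max\{0,\dim\mathcal T-D\}$.

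Let $e_c$ be the $c$-th unit row. For each $c$, exactly one row in $q^{\delta_c}e_c+\mathcal T_0$ satisfies the conditions. Let $M$ have these rows. Then $\det M$ is monic of degree $D$, and every row $aM$ satisfies the conditions. Since $a\mapsto aM$ is injective, the bound follows. ∎

We now prove the theorem in four steps.

*Step 1: A condition that holds for all gains.* Regard the rows of $L$ as elements of $\mathcal P_r^m\times\mathcal P_{r-1}^l$. Let $\mathcal V$ be the complex span of these rows and of the constant rows $e_1,\dots,e_m$, which represent the entries of $u(t)$. Then $\dim\mathcal V\le d+m$. Define

$$\mathcal S(K)=\{(a,b)\in\mathcal P_r^m\times\mathcal P_{r-1}^n:\ aK=b(I-qE),\ (a-qbF,-bG)\in\mathcal V\}.$$

For a served task, the entries of $u-\Theta z$ are $m$ independent relations that belong to $\mathcal V$. If also $(E_K,G)$ is controllable, Lemma 2.3 gives $\dim\mathcal S(K)\ge m$.

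This inequality says that certain minors vanish, and these minors are polynomials in $K$. They vanish on a set of tasks that is not null, so they vanish identically by Lemma 2.2. Thus $\dim\mathcal S(K)\ge m$ for every complex $K$.

*Step 2: Separation of the channels.* We use a degeneration to initial terms, as in the theory of Gröbner bases [11, Ch. 15].

Choose complex state coordinates with $E=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, and put $\zeta_j=1/\lambda_j$. Let $f_j$ and $g_j$ be the rows of $F$ and $G$, and let $h_j$ be the columns of $K$. By controllability, every $g_j$ is nonzero. Since $G$ has rank $l$, a complex change of output coordinates turns $l$ of these rows into the $l$ unit rows. We transform $\mathcal V$ accordingly.

Let $\iota(j)$ be the position of the last nonzero entry of $g_j$, and scale state $j$ so that this entry is one. The sets $J_i=\{j:\iota(j)=i\}$, for $1\le i\le l$, are nonempty and partition $\{1,\dots,n\}$.

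For $1\le c\le m+l$, consider the rows of $\mathcal V$ whose entries after the $c$-th are zero. Let $\mathcal V_c$ be the space of their $c$-th entries. Then

$$\sum_{c=1}^{m+l}\dim\mathcal V_c=\dim\mathcal V\le d+m,\qquad 1\in\mathcal V_c\ \text{ for } c\le m.\tag{7}$$

Let $D_\tau=\mathrm{diag}(\tau^{-1},\dots,\tau^{-(m+l)})$. If the last nonzero entry of a row $\omega$ is $\omega_c$, then $\tau^c\omega D_\tau\to\omega_ce_c$ as $\tau\to0$. Applying this to an echelon basis of $\mathcal V$ shows that the subspaces $\mathcal VD_\tau$ converge to $\mathcal V_1\times\dots\times\mathcal V_{m+l}$.

Fix $K$, and define $K^\tau_{cj}=\tau^{m+\iota(j)-c}K_{cj}$. For $(a',b')\in\mathcal S(K^\tau)$, set $a_c=\tau^{-c}a'_c$ and $b_j=\tau^{-m-\iota(j)}b_j'$. These pairs form a space of dimension at least $m$, and they satisfy

$$ah_j=(1-\lambda_jq)b_j,\qquad (a,0)-\sum_jb_j\,\tau^{m+\iota(j)}(qf_j,g_j)D_\tau\in\mathcal VD_\tau.$$

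As $\tau\to0$, the row $\tau^{m+\iota(j)}(qf_j,g_j)D_\tau$ tends to $e_{m+\iota(j)}$. Take $m$ orthonormal pairs for each $\tau$, and pass to a convergent subsequence. The limits are $m$ independent pairs with

$$ah_j=(1-\lambda_jq)b_j,\qquad a\in\mathcal V_1\times\dots\times\mathcal V_m,\qquad \sum_{j\in J_i}b_j\in\mathcal V_{m+i}.$$

Since $a$ determines $b$, the $m$ rows $a$ are independent. Define

$$\chi_i=\prod_{j\in J_i}(1-\lambda_jq),\qquad N_i=\sum_{j\in J_i}\frac{\chi_i}{1-\lambda_jq}\,h_j,$$

$$\mathcal A(K)=\{a\in\mathcal V_1\times\dots\times\mathcal V_m:\ aN_i\in\chi_i\mathcal V_{m+i}\text{ for all }i\}.$$

We have shown that $\dim\mathcal A(K)\ge m$ for every $K$.

Two facts will be used below. By Lagrange interpolation, $(h_j)_{j\in J_i}\mapsto N_i$ is a linear bijection onto the polynomial columns of degree less than $|J_i|$. Also, evaluating at $\zeta_j$ shows that every $a\in\mathcal A(K)$ satisfies $a(\zeta_j)h_j=0$.

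*Step 3: The cancelled modes and the window.* The spaces $\mathcal A(K)$ and $\{a\in\mathcal A(K):a(\zeta_j)=0\}$ are kernels of matrices that are affine in $K$. So each has a constant dimension for almost every complex $K$. Call mode $j$ *cancelled* if the two constants agree.

Let $k$ be the number of cancelled modes, and let $\mu$ be the product of their factors $1-\lambda_jq$. For almost every $K$, the following two statements hold:

- Every element of $\mathcal A(K)$ is divisible by $\mu$.
- For each uncancelled $j$, some element of $\mathcal A(K)$ does not vanish at $\zeta_j$.

In particular, $k\le r$. Apply Lemma A.1(i) to $\mathcal T=\mu\mathcal P_{r-k}^m$ and the $n-k$ uncancelled modes. The resulting space contains $\mathcal A(K)$, so its elements have no common zero at these modes. Therefore

$$m\le m(r-k+1)-(n-k),$$

which is equivalent to $r\ge r_k$.

*Step 4: The dimension.* For $c\le m$, let $\mathcal W_c$ consist of the multiples of $\mu$ in $\mathcal V_c$, and set $\delta_c=n_c=0$. For $c=m+i$, let $\mathcal W_c=\chi_i\mathcal V_c$ and $\delta_c=|J_i|-1$, and let $n_c$ be the number of uncancelled modes in $J_i$. Put

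$$M=[\,I_m\ \ N_1\ \cdots\ N_l\,].$$

Column $c$ of $M$ has degree at most $\delta_c$. For almost every $K$, each $a\in\mathcal A(K)$ satisfies $aM\in\prod_c\mathcal W_c$.

Fix a set $\mathcal I$ of $m$ columns, and let $M_{\mathcal I}$ be the corresponding square submatrix. Consider the open set that Lemma A.1(ii) gives for $\prod_{c\in\mathcal I}\mathcal W_c$. In any member of this set, the constant columns are independent. A constant invertible left factor therefore turns the columns with index $c\le m$ into the corresponding unit columns. So the open set contains $M_{\mathcal I}$ for some $K$, and hence for almost every $K$.

The space

$$\mathcal T_{\mathcal I}=\Big\{a\in\mathbb C[q]^m: aM_{\mathcal I}\in\prod_{c\in\mathcal I}\mathcal W_c\Big\}$$

contains $\mathcal A(K)$, so it is nonzero. Its dimension is thus at most $\sum_{c\in\mathcal I}(\dim\mathcal W_c-\delta_c)$.

This space does not depend on the columns $h_j$ with $m+\iota(j)\notin\mathcal I$. Apply Lemma A.1(i) to $\mathcal T_{\mathcal I}$ and the uncancelled modes among these $j$. The resulting space again contains $\mathcal A(K)$, so

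$$m\le\sum_{c\in\mathcal I}(\dim\mathcal W_c-\delta_c)-\sum_{c\notin\mathcal I}n_c.$$

Define the integers $\eta_c=\dim\mathcal W_c-\delta_c-1+n_c$. Since $\sum_cn_c=n-k$, the last inequality reads

$$\sum_{c\in\mathcal I}\eta_c\ge n-k\qquad\text{for every }\mathcal I\text{ with }|\mathcal I|=m.$$

Choose $\mathcal I$ to index the $m$ smallest of the $\eta_c$. The largest of these is at least $\lceil(n-k)/m\rceil=\nu_k$, and so is each of the remaining $l$ values. Hence $\sum_c\eta_c\ge n-k+l\nu_k$. Using $\sum_c(\delta_c+1)=m+n$, we obtain

$$\sum_c\dim\mathcal W_c\ \ge\ m+n+l\nu_k.$$

Finally, $\dim\mathcal V_c\ge\dim\mathcal W_c$ for all $c$. If $k\ge1$, this inequality is strict for each $c\le m$, because $1\in\mathcal V_c$ is not a multiple of $\mu$. By (7), $d+m\ge m+d_k$. Together with Step 3, this proves the theorem. ∎
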